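# The Price of Direction: Sharp Bounds for Extending Spectral Filters to Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

HoloNets carry spectral filters from undirected to directed graphs by means of the holomorphic functional calculus. We determine how stable this passage is for balanced digraphs, whose in- and out-degrees agree. Suppose a holomorphic filter of the Laplacian has norm at most $1$ on all balanced digraphs and at most $\eta$ on all undirected graphs. We prove that its worst-case mean-square gain, over balanced digraphs of all sizes and weights, is $(1+o(1))/(2\log(1/\eta))$ as $\eta\to0$. Its worst-case operator norm does not decrease at all. We then show that $K$ powers of one resolvent reproduce the heat kernels at times $t\in[1,2]$ on all balanced digraphs with root-mean-square error $O(K^{-1/2})$. No bank of $K$ permutation-equivariant operators with graph-independent coefficients achieves a better order. Both results have counterparts for individual singular values, and both guarantees fail without balance.

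## 1 Introduction

On undirected graphs, filter design reduces to approximation on the real line. If two frequency responses differ by at most $\eta$ on $[0,\infty)$, the corresponding functions of any graph Laplacian differ by at most $\eta$ in norm. This is why powers of a single resolvent form a universal filter bank for multi-scale graphs (Koke et al., 2023). It is also why $K$ such powers approximate a heat kernel with error $e^{-cK}$, whatever the edge weights (Saff et al., 1976; Andersson, 1981). Resolvents and heat kernels remain the two basic examples of scale-continuous propagation (Koke et al., 2026).

Koke & Cremers (2024) extended spectral networks to directed graphs through the holomorphic functional calculus. For multi-scale graphs they again chose resolvent powers as the filter bank. They proved that the resulting Dir-ResolvNets are scale-insensitive under Kirchhoff's assumption, which asks for equal in- and out-degrees within the strongly connected clusters. Koke (2026) has since identified the limiting resolvent without this assumption.

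These results concern one filter at a time. They leave open how much of the undirected approximation theory survives, and whether another filter bank would do better. Directed Laplacians have complex spectrum and are generally not normal. Extending a filter is therefore an analytic continuation followed by a possibly ill-conditioned matrix evaluation.

The available tools give bounds that deteriorate with the number of nodes $N$. Nonzero Laplacian eigenvalues satisfy $|\arg\lambda|\le\pi/2-\pi/N$ (Dmitriev & Dynkin, 1946); see Kolchinsky et al. (2026) and Jia (2026) for recent work in this direction. For balanced graphs, a decomposition into cycles places the numerical range in the same sector. The two-constants theorem of complex analysis and the sector estimate of Crouzeix & Delyon (2003) then turn an undirected error $\eta$ of a bounded filter into a directed error $O(\eta^{2/N})$. This is uninformative once $N\gg\log(1/\eta)$. We are not aware of an earlier bound that tends to zero with $\eta$ uniformly in $N$.

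**Contributions:** For bounded holomorphic filters on balanced digraphs, we prove such a bound in mean square and find its exact leading constant (Theorem 3.1). We then determine the optimal approximation rate for heat kernels over all equivariant filter banks, and show that resolvent powers attain it (Theorem 3.4). An acyclic example shows that balance cannot be dropped (Theorem 3.5). Finally, we transfer the mean-square bound to bias-free HoloNets with odd non-linearities and Gaussian inputs (Theorem 4.1).

## 2 Signal processing on balanced digraphs

We follow the conventions of Koke & Cremers (2024).

**Balanced digraphs:** A graph $G$ has $N$ nodes, node weights $\mu_i>0$ and edge weights $W_{ij}\ge0$. Signals carry the inner product $\langle x,x'\rangle=\sum_i\overline{x_i}\,x'_i\,\mu_i$. With $M=\operatorname{diag}(\mu_i)$ and $D=\operatorname{diag}(\sum_jW_{ij})$, the Laplacian is $L=M^{-1}(D-W)$.

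We call $G$ **balanced** if $\sum_jW_{ij}=\sum_jW_{ji}$ for all $i$. This is Kirchhoff's assumption, imposed here on the whole graph. In that case $L^*$ is the Laplacian of the reversed graph, and
$$\operatorname{Re}\langle x,Lx\rangle=\tfrac12\sum_{i,j}W_{ij}|x_i-x_j|^2 .$$
Both $L$ and $L^*$ vanish exactly on the signals that are constant on connected components. Hence there is an orthogonal decomposition
$$L=0\oplus A,\qquad \operatorname{Re}A:=\tfrac12(A+A^*)>0. \tag{1}$$

Every strongly connected digraph shares its Laplacian with a balanced one. Indeed, take $v>0$ with $v^\top(D-W)=0$ and use the weights $v_i\mu_i$ and $v_iW_{ij}$. Our upper bounds thus cover all strongly connected digraphs if signals are measured in these stationary weights.

**Filters:** A **filter** is a bounded holomorphic function $g$ on $\mathbb H=\{\operatorname{Re}\lambda>0\}$, together with a value $g(0)$. We set $g(L)=g(0)\,Id\oplus g(A)$. This is the usual holomorphic calculus whenever $g$ is also holomorphic at $0$. Define
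$$\|g\|_{\rm und}=\sup_{\lambda\ge0}|g(\lambda)|,\qquad \|g\|_{\rm dir}=\sup_{\lambda\in\mathbb H\cup\{0\}}|g(\lambda)| .$$
These are exactly the suprema of $\|g(L)\|$ over undirected and over balanced graphs. For the latter, the upper bound is von Neumann's inequality (Appendix A). Equality holds because every $\lambda\in\mathbb H$ is an eigenvalue of some cycle with suitable forward and backward weights.

A **resolvent filter** of order $K$ with pole $y<0$ has the form $\sum_{j=1}^K\theta_j(\lambda-y)^{-j}$. Filters of this form are used in Dir-ResolvNet.

**Measuring errors:** Let $s_1(E)\ge s_2(E)\ge\dots$ be the singular values of an operator $E$ on signals, continued by zeros. Thus $s_k(E)\le\varepsilon$ means that $E$ has norm at most $\varepsilon$ on a subspace of codimension $k-1$. We also use
$$\|E\|_{\rm rms}^2=\frac1N\|E\|_{\rm HS}^2=\frac1N\sum_ks_k(E)^2 .$$
This is the **mean-square gain** $\mathbb E\|Ex\|^2/\mathbb E\|x\|^2$ on an isotropic random signal $x$. Throughout, $c$ and $C$ denote positive absolute constants.

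## 3 Extending filters from undirected to directed graphs

### 3.1 Stability of the extension

For $0<\eta<1$, let
$$\mathcal F_\eta=\{g:\ \|g\|_{\rm dir}\le1,\ \|g\|_{\rm und}\le\eta\}.$$
An element of $\mathcal F_\eta$ should be thought of as the difference of two bounded filters that nearly coincide on every undirected graph.

**Theorem 3.1.**

(a) For every balanced $N$-node graph, every $g\in\mathcal F_\eta$ and every $1\le k\le N$,
$$s_k(g(L))\le4\,\eta^{k/(4N)},\qquad\text{and hence}\qquad\|g(L)\|^2_{\rm rms}\le\frac{32}{\log(1/\eta)} .$$

(b) For $1\le k\le N/3$, the supremum of $s_k(g(L))$ over these graphs and filters is at least $(\eta/2)^{4k/N}$.

(c) With the supremum taken over balanced graphs of all sizes,
$$\sup_G\ \sup_{g\in\mathcal F_\eta}\|g(L)\|_{\rm rms}^2=\frac{1+o(1)}{2\log(1/\eta)}\qquad(\eta\to0).$$

The lower bounds in (b) and (c) remain valid if only resolvent filters with a given pole $y<0$ are admitted.

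Part (b) with $k=1$ and $N\to\infty$ shows that the extension is discontinuous in operator norm. Part (a) confines this failure to about $N/\log(1/\eta)$ directions in signal space. The lower bound in (c) comes from long directed cycles. These are normal, so non-normality costs nothing to leading order.

The proof is given in Appendices A and B. It uses the imaginary powers $\lambda^{\pm i\sigma}$, which have modulus one on the positive axis and grow exponentially in the argument of $\lambda$. Up to a small remainder, every $g\in\mathcal F_\eta$ is a bounded multiple of $e^{-\pi\sigma/2}(\lambda^{-i\sigma}-\lambda^{i\sigma})$, with $\sigma$ of order $\log(1/\eta)$. Kato (1962) proved $\|A^{\pm i\sigma}\|\le e^{\pi\sigma/2}$ for accretive operators. For balanced Laplacians we refine this to
$$s_j(A^{\pm i\sigma})\le e^{\frac{\pi\sigma}2(1-j/N)} .$$

As a first consequence, the universal approximation theorem of Koke et al. (2023) extends to balanced digraphs in mean square.

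**Corollary 3.2.** Fix $y<0$ and a filter $g$. The following are equivalent:

1. There are resolvent filters $p_m$ with pole $y$ such that $\|g(L)-p_m(L)\|_{\rm rms}\to0$ uniformly over all balanced graphs.
2. The restriction of $g$ to $[0,\infty)$ is continuous and vanishes at infinity.

The same statement in operator norm is false. Resolvent filters decay along the imaginary axis, so each of them is at $\|\cdot\|_{\rm dir}$-distance at least $1$ from $e^{-\lambda}$.

### 3.2 Optimal filter banks

We now ask whether resolvent powers can be replaced by something better. To make the comparison meaningful, we admit a very wide class of competitors.

**Definition 3.3.** A **filter bank** of size $K$ consists of rules $\Psi_1,\dots,\Psi_K$. Each assigns an $N\times N$ matrix $\Psi_j(G)$ to every $N$-node graph, equivariantly under relabelling of the nodes.

This includes Faber polynomials, rational filters with arbitrary poles, backward filters, functions of magnetic Laplacians, and products of all of these. We assume no locality, continuity or boundedness.

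Our targets are the heat kernels $e^{-tL}$ with $t\in[1,2]$. Rescaling the edge weights gives any other interval $[t_0,2t_0]$. As in a trained network, the coefficients may depend on the target but are shared between graphs. Define
$$\varepsilon_k(K,N)=\inf_{\Psi}\ \sup_{t\in[1,2]}\ \inf_{\theta\in\mathbb C^K}\ \sup_G\ s_k\Big(e^{-tL}-\sum_{j=1}^K\theta_j\Psi_j(G)\Big),$$
where $G$ ranges over balanced $N$-node graphs. Define $\varepsilon_{\rm rms}(K)$ in the same way, with $\|\cdot\|_{\rm rms}$ in place of $s_k$ and with $G$ ranging over balanced graphs of all sizes.

**Theorem 3.4.** For all $K\ge1$ and $1\le k\le N/3$,
$$\tfrac12e^{-CKk/N}\le\varepsilon_k(K,N)\le Ce^{-cKk/N},\qquad\quad\frac c{\sqrt K}\le\varepsilon_{\rm rms}(K)\le\frac C{\sqrt K}.$$
All upper bounds are achieved simultaneously by the bank $\Psi_j=(L-y\cdot Id)^{-j}$. Its pole $y<0$ depends only on $K$, and its coefficients are real and depend only on $K$ and $t$.

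Appendices C and D contain the proof. For this task, the filter bank of Koke & Cremers (2024) with a suitable pole is thus optimal up to the constants $c$ and $C$. The theorem also quantifies the cost of edge directions. To reach a small error $\varepsilon$, the required bank size is as follows.

| Graphs | Error measure | Bank size |
|---|---|---|
| undirected, all sizes | operator norm | $O(\log(1/\varepsilon))$ (classical) |
| balanced, $N\ge3$ nodes | operator norm | $\Theta(N\log(1/\varepsilon))$ |
| balanced, all sizes | root mean square | $\Theta(\varepsilon^{-2})$ |

### 3.3 Dropping Kirchhoff's assumption

Resolvents converge under coarse-graining even without balance (Koke, 2026). The uniform guarantees above do need it.

**Theorem 3.5.** Let $\mathcal D$ be the class of acyclic digraphs with unit node weights.

(a) For all $0<s<t$ we have $\sup_{G\in\mathcal D}\|e^{-sL}-e^{-tL}\|_{\rm rms}\ge1$.

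(b) If $G$ ranges over $\mathcal D$ in the definition of $\varepsilon_{\rm rms}(K)$, the resulting quantity is at least $1/2$ for every $K$.

The proof is in Appendix E. Since $\frac12(e^{-s\lambda}-e^{-t\lambda})$ lies in $\mathcal F_\eta$ once $\log(t/s)\le\eta$, part (a) rules out any analogue of Theorem 3.1(c) on $\mathcal D$. Laplacians of acyclic graphs have real spectrum. The example therefore also shows that Theorem 3.1 cannot be deduced from the location of eigenvalues alone.

## 4 Consequences for HoloNets

Consider a bias-free HoloNet $\Phi$ of depth $J$ and widths at most $F$. Channel $a$ of layer $r$ is computed from forward and backward filters as
$$X^r_a=\rho\Big(\sum_b\big[g^r_{ab}(L)+h^r_{ab}(L^*)\big]X^{r-1}_b\Big).$$
We assume that all filters are real on $[0,\infty)$ and satisfy $\|\cdot\|_{\rm dir}\le B$ for some $B\ge1$. We also assume that $\rho$ is odd and $1$-Lipschitz, as $\tanh$ is.

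**Theorem 4.1.** Let $\Phi$ and $\widetilde\Phi$ be two such networks with the same architecture. Suppose corresponding filters differ by at most $\eta<1$ in $\|\cdot\|_{\rm und}$. Let the input entries $X_{ia}\sim\mathcal N(0,1/\mu_i)$ be independent. Then on every balanced graph,
$$\frac1N\,\mathbb E\,\|\Phi(X)-\widetilde\Phi(X)\|^2\le\frac{C_{B,F,J}}{\log(1/\eta)},$$
where the constant depends only on $B$, $F$ and $J$.

Appendix F contains the proof. Oddness keeps the hidden features centred, and we make no such claim for ReLU networks.

## 5 Conclusion

For bounded holomorphic filters, agreement on undirected graphs forces agreement in mean square on balanced digraphs of any size. The modulus is logarithmic, and directed cycles are asymptotically extremal. For heat kernels, resolvent powers attain the best rate available to any equivariant filter bank.

We have determined the exponents for individual singular values only up to constant factors, and we have not optimized the constants in Theorem 3.4. The lower bound there concerns linear combinations of operators. It does not address deep non-linear networks.

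## Appendix A: Imaginary powers of balanced Laplacians

**Phases:** Let $A$ be an $n\times n$ matrix with $\operatorname{Re}A>0$, and put $\operatorname{Im}A=(A-A^*)/(2i)$. Diagonalizing these two Hermitian forms simultaneously gives
$$A=T^*\operatorname{diag}(e^{i\varphi_j})\,T,\qquad \tfrac\pi2>\varphi_1\ge\dots\ge\varphi_n>-\tfrac\pi2,$$
with $T$ invertible. The numbers $\tan\varphi_j$ are the eigenvalues of $(\operatorname{Re}A)^{-1}\operatorname{Im}A$. The **phases** $\varphi(A)=(\varphi_j)_j$ are invariant under congruence, and $(A^*)^{-1}A$ has eigenvalues $e^{2i\varphi_j}$.

We write $x\prec x'$ for majorization: for every $j$, the sum of the $j$ largest entries of $x$ is at most that of $x'$, with equality for $j=n$. Logarithms, powers and arguments are principal. We use three published facts.

- **(F1)** If $\operatorname{Re}A>0$ and $f$ is holomorphic on $\mathbb H$, then $\|f(A)\|\le\sup_{\mathbb H}|f|$ (von Neumann, 1951).
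- **(F2)** If $\operatorname{Re}A>0$, the vector of arguments of the eigenvalues of $A$ is majorized by $\varphi(A)$ (Horn & Steinberg, 1959; see Wang et al., 2020, Lemma 2.3).
- **(F3)** For any square matrix $Z$, the sum $\sum_{i\le j}\log s_i(e^Z)$ is at most the sum of the $j$ largest eigenvalues of $\operatorname{Re}Z$ (Cohen, 1988). This is the bound $\|e^Z\|\le e^{\lambda_{\max}(\operatorname{Re}Z)}$ applied on the $j$-th exterior power.

Our first lemma combines two known ingredients. The polynomial in its proof is a weighted form of the Alexander polynomial of an Eulerian digraph (Murasugi & Stoimenow, 2003; Hafner et al., 2024). The estimate for its zeros is the inequality of Eremenko & Fryntov (2014), whose short proof we include for the case needed.

**Lemma A.1.** Let $A$ be the operator in (1) for a balanced graph, and let $n\le N$ be its dimension. Its phases are symmetric about $0$. For every continuous convex function $\chi$ on $[-\pi/2,\pi/2]$,
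$$\sum_{j=1}^n\chi(\varphi_j)\le\frac n\pi\int_{-\pi/2}^{\pi/2}\chi(x)\,dx .$$

*Proof.* Delete from $D-W$ the row and column of one node in each component, and call the result $\Lambda$. The form $\langle x,Lx'\rangle=x^*(D-W)x'$ is unchanged if elements of $\ker L$ are added to $x$ and $x'$. Hence $\Lambda$ is congruent to $A$, and
$$p(u):=\det(\Lambda+u\Lambda^\top)=p(0)\prod_{j=1}^n(1-ue^{-i\vartheta_j}),\qquad\vartheta_j=\pi+2\varphi_j\in(0,2\pi),$$
with $p(0)\neq0$.

By balance, $\Lambda+u\Lambda^\top$ is the reduced Laplacian of the weights $W+uW^\top$. The directed matrix-tree theorem therefore shows that $p$ has non-negative coefficients. Since $p$ is real, the phases are symmetric and the $\vartheta_j$ have mean $\pi$. Non-negativity also gives $|p(re^{ia})|\le p(r)$ for $r\ge0$ and $a\in[0,2\pi]$.

For $|\psi|\le2\pi$ we have
$$\int_0^1\log|1-re^{i\psi}|\,\frac{dr}r=-\sum_{m\ge1}\frac{\cos m\psi}{m^2}=-\frac{\pi^2}6+\frac{\pi|\psi|}2-\frac{\psi^2}4 .$$
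Integrating $\log|p(re^{ia})|-\log p(r)\le0$ against $dr/r$ over $(0,1)$ thus yields
$$\frac1n\sum_j|a-\vartheta_j|\le\pi-a+\frac{a^2}{2\pi}=\frac1{2\pi}\int_0^{2\pi}|a-\vartheta|\,d\vartheta .$$
This proves the claim for the functions $|x-x_0|$ with $|x_0|\le\pi/2$. Affine functions give equality. Every continuous convex function is a uniform limit of non-negative combinations of functions of these two types. ∎

Next we pass from the phases to the Hermitian matrix $\operatorname{Im}\log A$. The square-root step below is an instance of the phase inequality for geometric means of Zhao et al. (2022).

**Lemma A.2.** If $\operatorname{Re}A>0$, the eigenvalues of $\Xi:=\operatorname{Im}\log A$ are majorized by $\varphi(A)$.

*Proof.* The matrix
$$Y=A^{1/2}=\frac1\pi\int_0^\infty(Id+sA^{-1})^{-1}s^{-1/2}\,ds$$
has positive definite real part, because inversion preserves this property. The matrix $(Y^*)^{-1}Y=(Y^{-1})^*AY^{-1}$ is congruent to $A$, and its eigenvalues have arguments $2\varphi_j(Y)$. By (F2), $2\varphi(A^{1/2})\prec\varphi(A)$.

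Iterating gives $2^m\varphi(A^{2^{-m}})\prec\varphi(A)$. Since $A^\epsilon=Id+\epsilon\log A+O(\epsilon^2)$, the left-hand side converges to the vector of eigenvalues of $\Xi$. ∎

**Lemma A.3.** For a balanced graph and $\sigma>0$, put $U_\pm(\sigma)=e^{-\pi\sigma/2}A^{\mp i\sigma}$. Then
$$s_j(U_\pm(\sigma))\le e^{-\pi\sigma j/(2N)},\qquad\|U_\pm(\sigma)\|_{\rm HS}^2\le\frac N{2\pi\sigma}. \tag{2}$$
Moreover, for all $\sigma_0,w>0$ there is $\sigma\in[\sigma_0,\sigma_0+w]$ with
$$\|U_+(\sigma)-U_-(\sigma)\|^2_{\rm HS}\le\big(1+w^{-1/2}\big)\frac N{\pi\sigma_0}. \tag{3}$$

*Proof.* We have $\operatorname{Re}(\mp i\log A)=\pm\Xi$. By (F3), Lemma A.2 and the symmetry of the phases,
$$\sum_{i\le j}\log s_i(U_\pm)\le\sigma\sum_{i\le j}\Big(\varphi_i-\frac\pi2\Big)\qquad(1\le j\le n). \tag{4}$$
Apply Lemma A.1 to $\chi(x)=(x-a)_+$ with $a=\pi/2-\pi j/n$. This gives
$$\sum_{i\le j}\varphi_i\le ja+\frac n{2\pi}\Big(\frac{\pi j}n\Big)^2=\frac{\pi j}2-\frac{\pi j^2}{2n}.$$
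Since $j\log s_j(U_\pm)$ is at most the left-hand side of (4), the first bound in (2) follows.

The function $x\mapsto e^{2x}$ is convex and increasing. The weak majorization (4) and Lemma A.1 therefore imply
$$\|U_\pm\|_{\rm HS}^2\le\sum_je^{2\sigma(\varphi_j-\pi/2)}\le\frac n\pi\int_0^\pi e^{-2\sigma x}\,dx\le\frac N{2\pi\sigma}.$$

For (3) we show that $U_+$ and $U_-$ are nearly orthogonal for a suitable $\sigma$. Put $E_\pm=\frac12Id\mp\Xi/\pi$. Then $E_++E_-=Id$, and $0\le E_\pm\le Id$ by Lemma A.2. In the rest of this proof, norms and inner products are Hilbert–Schmidt. The function $u(\sigma)=\|U_+\|^2+\|U_-\|^2$ satisfies
$$u'(\sigma)=-2\pi\big(\|E_+^{1/2}U_+\|^2+\|E_-^{1/2}U_-\|^2\big)\le0 .$$
Writing $\langle U_+,U_-\rangle=\langle E_+U_+,U_-\rangle+\langle U_+,E_-U_-\rangle$, we obtain
$$|\langle U_+,U_-\rangle|\le\|E_+^{1/2}U_+\|\,\|U_-\|+\|U_+\|\,\|E_-^{1/2}U_-\|\le\sqrt{\frac{u\,|u'|}{2\pi}} .$$
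By the mean value theorem, some $\sigma\in[\sigma_0,\sigma_0+w]$ has $|u'(\sigma)|\le u(\sigma_0)/w$. At this point,
$$\|U_+-U_-\|^2\le u(\sigma_0)\Big(1+\frac2{\sqrt{2\pi w}}\Big).$$
Finally, $u(\sigma_0)\le N/(\pi\sigma_0)$ by (2). ∎

## Appendix B: Proof of Theorem 3.1 and Corollary 3.2

We write $\operatorname{sinc}z=\sin(z)/z$.

**Lemma B.1.** Let $g\in\mathcal F_\eta$ and $\sigma\ge1$, and put $\beta=\eta e^{\pi\sigma/2}$. There are holomorphic functions $g_0,h$ on $\mathbb H$ with
$$g(\lambda)=g_0(\lambda)+h(\lambda)\,e^{-\pi\sigma/2}\big(\lambda^{-i\sigma}-\lambda^{i\sigma}\big),\qquad|g_0|\le\beta,\qquad|h|\le\frac{1+\beta}{1-e^{-\pi\sigma}} .$$

*Proof.* Consider $f(\zeta)=g(e^\zeta)$ on the strip $|\operatorname{Im}\zeta|<\pi/2$. With $\zeta_j=\pi j/\sigma$, define
$$f_0(\zeta)=\sum_{j\in\mathbb Z}f(\zeta_j)\,\operatorname{sinc}\big(\sigma(\zeta-\zeta_j)\big)\,\operatorname{sinc}(\zeta-\zeta_j).$$
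The series converges locally uniformly, and $f_0(\zeta_j)=f(\zeta_j)$ for all $j$.

Let $0<b\le\sigma$. Parseval's identity on $[-\sigma,\sigma]$, applied to $x\mapsto e^{ix\zeta}\mathbf 1_{[-b,b]}(x)$, gives for $\zeta$ in the strip
$$\sum_j\big|\operatorname{sinc}\big(b(\zeta-\zeta_j)\big)\big|^2=\frac\sigma{2b^2}\int_{-b}^be^{-2x\operatorname{Im}\zeta}\,dx\le\frac{\sigma\sinh(\pi b)}{\pi b^2}.$$
We use this with $b=\sigma$ and with $b=1$. Since $|f(\zeta_j)|\le\eta$, the Cauchy–Schwarz inequality yields
$$|f_0|\le\frac\eta\pi\sqrt{\sinh(\pi\sigma)\sinh\pi}\le\beta .$$

The zeros of $\Theta(\zeta)=e^{-\pi\sigma/2}(e^{-i\sigma\zeta}-e^{i\sigma\zeta})$ are the points $\zeta_j$, and they are simple. Hence $H=(f-f_0)/\Theta$ is holomorphic on the strip. It is bounded outside the discs of radius $1/\sigma$ around the $\zeta_j$, and by the maximum principle also inside them.

On the lines $|\operatorname{Im}\zeta|=a$ we have $|\Theta|\ge2e^{-\pi\sigma/2}\sinh(\sigma a)$. Applying the three-lines theorem between them and letting $a\uparrow\pi/2$ gives $|H|\le(1+\beta)/(1-e^{-\pi\sigma})$. Now take $g_0=f_0\circ\log$ and $h=H\circ\log$. ∎

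Combining Lemma B.1 with (F1) and $|g(0)|\le\eta\le\beta$, we obtain on every balanced graph
$$g(L)=R+\Big(0\oplus h(A)\big(U_+(\sigma)-U_-(\sigma)\big)\Big),\qquad\|R\|\le\beta,\quad\|h(A)\|\le\frac{1+\beta}{1-e^{-\pi\sigma}}. \tag{5}$$

**Part (a):** If $\eta>e^{-\pi}$, then $4\eta^{k/(4N)}\ge1$ and the singular value bound follows from (F1). Otherwise choose $\sigma=\log(1/\eta)/\pi\ge1$. Then $\beta=\sqrt\eta<0.21$ and $\|h(A)\|\le1/(1-\sqrt\eta)$.

Put $j=\lceil k/2\rceil$, so that $2j-1\le k$. Weyl's inequality and (2) give
$$s_k(U_+-U_-)\le s_j(U_+)+s_j(U_-)\le2\eta^{k/(4N)}.$$
By (5),
$$s_k(g(L))\le\sqrt\eta+\frac{2\eta^{k/(4N)}}{1-\sqrt\eta}\le4\eta^{k/(4N)} .$$
In either case, summing over $k$ gives $\|g(L)\|_{\rm rms}^2\le16\int_0^\infty\eta^{x/2}\,dx=32/\log(1/\eta)$.

**Upper bound in (c):** Put $\tau=\frac2\pi\log(1/\eta)$ and assume that $\tau$ is large. Choose $\sigma$ according to (3) with $\sigma_0=\tau-2\sqrt\tau$ and $w=\sqrt\tau$. Then $\beta\le e^{-\pi\sqrt\tau/2}$, and (5) gives
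$$\|g(L)\|_{\rm rms}\le e^{-\pi\sqrt\tau/2}+\frac{1+e^{-\pi\sqrt\tau/2}}{1-e^{-\pi\sigma_0}}\sqrt{\frac{1+\tau^{-1/4}}{\pi\sigma_0}}=\frac{1+o(1)}{\sqrt{\pi\tau}} .$$
This bound depends on neither $G$ nor $g$, and $\pi\tau=2\log(1/\eta)$.

**Lower bounds in (b) and (c):** Define $\sigma>0$ by $\cosh(\pi\sigma/2)=1/\eta$, and set
$$g_*(\lambda)=\eta\cos(\sigma\log\lambda),\qquad g_*(0)=0 .$$
Since $\sinh|b|\le|\cos(a+ib)|\le\cosh b$ for real $a,b$, we have $g_*\in\mathcal F_\eta$.

The directed $\ell$-cycle with unit node weights and edge weights $w$ has a normal Laplacian. Its nonzero eigenvalues are
$$\lambda_j=2w\sin(\pi j/\ell)\,e^{i(\pi/2-\pi j/\ell)},\qquad1\le j<\ell. \tag{6}$$

For (b), take $k$ disjoint cycles of length $\ell=\lfloor N/k\rfloor\ge N/(2k)$, and add isolated nodes to reach $N$. Choose $w$ so that $|\lambda_1|=1$. Then $g_*(L)$ acts on a $k$-dimensional space as the scalar
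$$\frac{\cosh(\pi\sigma/2-\pi\sigma/\ell)}{\cosh(\pi\sigma/2)}\ge e^{-\pi\sigma/\ell}\ge(\eta/2)^{2/\ell}\ge(\eta/2)^{4k/N}.$$

For (c), take a single cycle. By (6),
$$\liminf_{\ell\to\infty}\|g_*(L)\|_{\rm rms}^2\ge\frac{\eta^2}\pi\int_{-\pi/2}^{\pi/2}\sinh^2(\sigma x)\,dx=\frac{\tanh(\pi\sigma/2)}{\pi\sigma}-\frac{\eta^2}2=\frac{1+o(1)}{2\log(1/\eta)} .$$

**Passing to resolvent filters:** By scaling we may assume $y=-1$. For a filter $g$ and $0<\epsilon<1$, put
$$g_\epsilon(\lambda)=\frac1{1+\epsilon\lambda}\;g\Big(\frac{\lambda+\epsilon}{1+\epsilon\lambda}\Big).$$
The inner Möbius map sends $\overline{\mathbb H}\cup\{\infty\}$ to a compact disc in $\mathbb H$, and $[0,\infty]$ to $[\epsilon,1/\epsilon]$. Thus neither norm of $g_\epsilon$ exceeds the corresponding norm of $g$. Moreover, $g_\epsilon\to g$ pointwise on $\mathbb H$ as $\epsilon\to0$.

As a function of $z=1/(1+\lambda)$, the filter $g_\epsilon$ is holomorphic near the disc $|z-\frac12|\le\frac12$ and vanishes at $z=0$. It is therefore a $\|\cdot\|_{\rm dir}$-limit of resolvent filters. After multiplying these by factors tending to $1$, we see that $g_*$ is a pointwise limit on $\mathbb H$ of resolvent filters in $\mathcal F_\eta$.

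On each graph, the lower bounds above use only finitely many values of $g_*$ in $\mathbb H$. They therefore persist for resolvent filters, which completes the proof of Theorem 3.1. ∎

*Proof of Corollary 3.2.* Under the second condition, $\|g_\epsilon-g\|_{\rm und}\to0$. Hence there are resolvent filters $p_m$ with $\|p_m-g\|_{\rm und}\to0$ and $\|p_m\|_{\rm dir}$ bounded. Theorem 3.1(a), applied to a fixed multiple of $p_m-g$, gives the first condition.

Conversely, undirected two-node graphs realize every spectrum $\{0,\lambda\}$ with $\lambda\ge0$. The first condition thus forces $p_m\to g$ uniformly on $[0,\infty)$, which implies the second. ∎

## Appendix C: Proof of the upper bounds in Theorem 3.4

To apply Theorem 3.1, we need approximants that converge geometrically on the positive axis and also stay bounded on all of $\mathbb H$.

**Lemma C.1.** For every $K$ there is $y<0$ with the following property. For each $t\in[1,2]$, some real resolvent filter $p_t$ of order $K$ with pole $y$ satisfies
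$$\|p_t\|_{\rm dir}\le C,\qquad\|p_t-e^{-t\lambda}\|_{\rm und}\le Ce^{-cK}.$$

*Proof.* For $K<1200$ take $p_t=0$. Otherwise put $m=\lfloor K/1200\rfloor$, $d=600m$ and $y=-d/4$.

Fix a real Schwartz function $v$ whose Fourier transform $\hat v(\xi)=\int v(x)e^{-i\xi x}dx$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set
$$\kappa(x)=3m\,v(3mx)\,(\operatorname{sinc}x)^{2m}.$$
The last factor is the characteristic function of a probability measure on $[-2m,2m]$. Hence $\hat\kappa=1$ on $[-m,m]$ and $\hat\kappa=0$ outside $[-8m,8m]$. It follows that $\int\kappa P=P(0)$ for every polynomial $P$. We also have $\|\kappa\|_{L^1}\le\|v\|_{L^1}$, and Fourier inversion gives $\sup|\kappa^{(d)}|\le C(8m)^d$.

*Step 1: $\kappa$ reproduces real exponentials.* Fix $\lambda\ge0$ and let $f(x)=e^{-\lambda(t+x)}\mathbf 1_{x\ge-t}$. Its Taylor coefficients at $0$ have moduli $\lambda^je^{-\lambda t}/j!\le1$. Let $P$ be its Taylor polynomial of degree $m$.

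For $|x|\le\frac12$ we have $|f-P|\le2^{-m}$. For $|x|>\frac12$ we have
$$|f-P|\le(m+2)\max(1,|x|)^m,\qquad(\operatorname{sinc}x)^{2m}\max(1,|x|)^m\le(\operatorname{sinc}\tfrac12)^m .$$
Therefore
$$\Big|\int_0^\infty\kappa(s-t)e^{-\lambda s}\,ds-e^{-\lambda t}\Big|=\Big|\int\kappa\,(f-P)\Big|\le Ce^{-cm}. \tag{7}$$

*Step 2: replacing $\kappa$ by an exponential polynomial.* Let $Q$ be the Taylor polynomial of $\kappa$ at $0$ of degree $d-1$. Let $\Gamma$ be a Gamma random variable with shape $d$ and rate $d/4$, so that $\mathbb E\,\Gamma=4$. Define
$$\nu(s)=\mathbb P(\Gamma>s)\,Q(s-t),\qquad p_t(\lambda)=\int_0^\infty\nu(s)e^{-\lambda s}\,ds .$$
The function $\nu$ is $e^{ys}$ times a real polynomial of degree at most $2d-2<K$. Hence $p_t$ is a real resolvent filter of order $K$ with pole $y$. By Taylor's theorem,
$$\int_0^\infty|\nu(s)-\kappa(s-t)|\,ds\le\int_0^\infty\mathbb P(\Gamma\le s)\,|\kappa(s-t)|\,ds+\frac{C(8m)^d}{d!}\int_0^\infty\mathbb P(\Gamma>s)(s+2)^d\,ds .$$

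The first term is at most $\|v\|_{L^1}\big(\mathbb P(\Gamma\le3)+(\operatorname{sinc}1)^{2m}\big)$. By Chernoff's bound, this is at most $Ce^{-cm}$.

For the second term, note that $\mathbb E\,\Gamma^j=(4/d)^j\,d(d+1)\cdots(d+j-1)\le8^j$ for $j\le d+1$. The integral is thus at most $\mathbb E(\Gamma+2)^{d+1}\le10^{d+1}$. Since $80e^2<600$, the second term is at most $C(80em/d)^d\le Ce^{-d}$.

So $\nu$ lies within $Ce^{-cm}$ of $\kappa(\cdot-t)$ in $L^1(0,\infty)$. This gives $\|p_t\|_{\rm dir}\le\|\nu\|_{L^1}\le C$. Together with (7), it also gives the second claim. ∎

By Lemma C.1, $(p_t-e^{-t\lambda})/C$ lies in $\mathcal F_\eta$ with $\eta=e^{-cK}$, for suitable absolute constants. Theorem 3.1(a) now yields both upper bounds in Theorem 3.4.

## Appendix D: Proof of the lower bounds in Theorem 3.4

**Reduction to a rank bound:** Put $\ell=\lfloor N/k\rfloor\ge3$, $\delta=\tan(\pi/\ell)$ and $m=2K$. Then $\delta\le2\pi/\ell\le4\pi k/N$.

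For $b=0,\dots,m-1$, let $G_b$ consist of $k$ disjoint directed $\ell$-cycles and $N-k\ell$ isolated nodes, all with unit node weights. Choose the common edge weight so that $\lambda_1=2\pi b(\delta+i)$ in (6). For $b=0$ this weight is zero.

Fix any filter bank. Rotating one cycle is an automorphism of $G_b$, so it commutes with each $\Psi_j(G_b)$. The Fourier mode of that cycle belonging to $\lambda_1$ spans a one-dimensional eigenspace of this rotation. It is therefore an eigenvector of $\Psi_j(G_b)$. Exchanging cycles shows that its eigenvalue $\psi_j(b)$ is the same for all $k$ cycles.

Consequently, the error operator acts as a scalar on a $k$-dimensional space, and
$$s_k\Big(e^{-tL}-\sum_j\theta_j\Psi_j(G_b)\Big)\ge\Big|e^{-2\pi bt(\delta+i)}-\sum_j\theta_j\psi_j(b)\Big| .$$

Suppose that for each time $t_a=1+a/m$ with $0\le a<m$, some choice of $\theta$ makes the left-hand side at most $\varepsilon$ for all $b$. With $q=e^{-2\pi(\delta+i)/m}$ we have
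$$e^{-2\pi bt_a(\delta+i)}=e^{-2\pi\delta b}q^{ab}.$$
Hence the $m\times m$ matrix $V=(q^{ab})$ lies entrywise within $\varepsilon'=\varepsilon e^{4\pi\delta K}$ of a matrix of rank at most $K$.

**Comparing determinants:** The entries of $V$ have modulus at most $1$. So the squares of its $K$ largest singular values sum to at most $m^2$. By the Eckart–Young theorem, the squares of the other $K$ sum to at most $(\varepsilon'm)^2$. The arithmetic–geometric mean inequality gives
$$|\det V|\le\Big(\frac{m^2}K\Big)^{K/2}\Big(\frac{(\varepsilon'm)^2}K\Big)^{K/2}=(2m\varepsilon')^K .$$

On the other hand, $V$ is a Vandermonde matrix. With $\omega=e^{-2\pi i/m}$,
$$|q^a-q^{a'}|^2=\big(|q|^a-|q|^{a'}\big)^2+|q|^{a+a'}|\omega^a-\omega^{a'}|^2 .$$
The product $\prod_{a<a'}|\omega^a-\omega^{a'}|$ is the modulus of the determinant of the Fourier matrix, which is $m^{m/2}$. Therefore
$$|\det V|=\prod_{a<a'}|q^a-q^{a'}|\ge|q|^{m(m-1)^2/4}\,m^{m/2}\ge e^{-2\pi\delta K^2}m^K .$$
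The two estimates give $\varepsilon'\ge\frac12e^{-2\pi\delta K}$. Hence
$$\varepsilon_k(K,N)\ge\tfrac12e^{-6\pi\delta K}\ge\tfrac12e^{-24\pi^2Kk/N}.$$

Finally, take $k=1$ and $N=3K$. Since $\|E\|_{\rm rms}\ge s_1(E)/\sqrt N$, we obtain
$$\varepsilon_{\rm rms}(K)\ge\frac{\varepsilon_1(K,3K)}{\sqrt{3K}}\ge\frac c{\sqrt K}.\qquad∎$$

## Appendix E: Proof of Theorem 3.5

(a) Take nodes $0,\dots,\ell$ with $W_{j,j-1}=w$ for $1\le j\le\ell$. Add $N-\ell-1$ further nodes $v$ with $W_{v\ell}=w$. All other edge weights vanish.

The matrix $-L$ generates a Markov chain that moves towards the absorbing node $0$ at rate $w$. For each added node $v$,
$$(e^{-tL}-e^{-sL})_{v0}=\mathbb P(s<\Gamma\le t),$$
where $\Gamma$ is a sum of $\ell+1$ independent exponential variables of rate $w$.

Choose $w=2(\ell+1)/(s+t)$. By the law of large numbers, this probability tends to $1$ as $\ell\to\infty$. With $N=\ell^2$,
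$$\|e^{-sL}-e^{-tL}\|_{\rm rms}^2\ge\frac{N-\ell-1}N\,\mathbb P(s<\Gamma\le t)^2\longrightarrow1 .$$

(b) For a rule $G\mapsto E(G)$, write $\|E\|_{\mathcal D}=\sup_{G\in\mathcal D}\|E(G)\|_{\rm rms}$. Heat kernels are stochastic matrices, so they have norm at most $1$. By (a), their pairwise distances are at least $1$.

Suppose that for some $r<1/2$, every heat kernel with $t\in[1,2]$ lies within distance $r$ of a linear combination of $\Psi_1,\dots,\Psi_K$. The combinations of finite norm form a finite-dimensional normed space. This space would contain an infinite bounded set with pairwise distances at least $1-2r>0$, which is impossible. ∎

## Appendix F: Proof of Theorem 4.1

Let $T_r$ and $\widetilde T_r$ be the linear parts of layer $r$ in the two networks. Both $L$ and $L^*$ are Laplacians of balanced graphs. By (F1), the maps $T_r$ and $\widetilde T_r$ have norm at most $\gamma=2BF$.

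Each difference of corresponding filters, divided by $2B$, lies in $\mathcal F_\eta$. Theorem 3.1(a) therefore gives
$$\|T_r-\widetilde T_r\|_{\rm HS}\le\Delta:=4BF\sqrt{\frac{32N}{\log(1/\eta)}} .$$

The input is a standard Gaussian vector for the weighted inner product. The hidden feature $X^{r-1}$ of $\Phi$ is an odd, $\gamma^{r-1}$-Lipschitz function of this input. It is thus centred. The Gaussian Poincaré inequality, applied to each linear functional of $X^{r-1}$, bounds its covariance by $\gamma^{2(r-1)}Id$. Hence
$$\mathbb E\|(T_r-\widetilde T_r)X^{r-1}\|^2\le\gamma^{2(r-1)}\Delta^2 .$$

Put $e_r=(\mathbb E\|X^r-\widetilde X^r\|^2)^{1/2}$. Since $\rho$ is $1$-Lipschitz, we have $e_r\le\gamma e_{r-1}+\gamma^{r-1}\Delta$, with $e_0=0$. It follows that $e_J\le J\gamma^{J-1}\Delta$, which is the claim. ∎
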